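\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\newcommand{\CS}{C^{(S)}}
\newcommand{\CD}{C^{(D)}}
\newcommand{\CO}{C^{(D_0)}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\title{On the Largest and the Smallest Gain of the Sterrett Group Testing Scheme over the Dorfman Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Čižikovienė and Skorniakov located the optimal group sizes of the modified Dorfman and Sterrett schemes for independent objects with a common risk $p$. They deduced that the ratio of the optimal expected numbers of tests tends to $\sqrt2$ as $p\to0$. We determine how far this ratio can move when risks differ or objects are dependent. Tests are error free, the joint law of the objects is known, and each scheme uses its best partition and testing order. Let the population size tend to infinity and then the prevalence $p$ to zero. The largest ratio remains $\sqrt2$ for exchangeable objects, and it is $\sqrt{2+(\ln K)/2}$ for independent objects with risks within a fixed factor $K$. In three wider classes it is asymptotic to $c\sqrt{\ln(1/p)}$, where $c=1$ for independent objects, $c=0.878\ldots$ for equal risks with arbitrary dependence, and $c=1.242\ldots$ without restrictions. We also find the smallest ratio in each class. In particular, for independent objects, the optimal Sterrett scheme is never the more expensive one, as had been observed numerically.
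\end{abstract}

\section{Introduction}\label{s:intro}

Suppose that each of $n$ objects is either good or bad and that all the bad ones have to be found. A test may be applied to any set of objects. It reports, without error, whether the set contains a bad one. Group Testing (GT) uses such tests to classify a population at a small fraction of the cost of examining its members separately.

The two oldest GT schemes start in the same way: the population is divided into groups, and every group is tested as a whole. Dorfman \cite{Dor43} then retests all members of a positive group. Sterrett \cite{Ste57} retests them one at a time, stops at the first bad one, and pools the rest again. Dorfman's retests can run in parallel, while Sterrett's cannot. To choose between the schemes, one therefore needs to know how many tests the waiting saves.

For independent objects, each bad with the same probability $p$, the answer is known. Let $t(N,p)$ be the expected number of tests per object in groups of size $N$. Čižikovienė and Skorniakov \cite{CS21} confirmed the conjectures of Malinovsky and Albert \cite{MA19} that the best size $N_{opt}$ is within one of $\sqrt{1/p}$ for the modified Dorfman scheme D, and within two of $\sqrt{2/p}$ for the Sterrett scheme S. They singled out the analytical comparison of schemes as the more important use of these formulae, and obtained
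\begin{equation}\label{e:limit}
 \lim_{p\to0}\frac{t^{(D)}(N^{(D)}_{opt},p)}{t^{(S)}(N^{(S)}_{opt},p)}=\sqrt2 .
\end{equation}

In screening, however, risks vary from person to person and infections come in clusters. The purpose of this note is to find how far the constant in \eqref{e:limit} can then be improved, and how far it can deteriorate, when both schemes are configured optimally for a known population.

For large populations at low prevalence, $\sqrt2$ turns out to be the largest possible gain among exchangeable populations. It is also the smallest possible gain among independent populations whose risks differ by a bounded factor. If either independence or equality of risks is dropped entirely, the largest gain is unbounded and has order $\sqrt{\ln(1/p)}$. We construct populations that achieve this order and prove upper bounds with the same leading constants.

Section \ref{s:results} fixes the model, recalls the schemes and the earlier work, and lists the results. Section \ref{s:conclusions} discusses their consequences. The proofs are in Appendix \ref{a:proofs}.

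\section{Background and results}\label{s:results}

\subsection{Notation and assumptions}

A \emph{population} consists of $n$ objects whose states have a known joint law. The \emph{risk} $p_i\in[0,1]$ of object $i$ is the probability that it is bad. We put $\mu=\sum_ip_i$ and call $p=\mu/n$ the \emph{prevalence}. A population is \emph{independent} if the states are mutually independent, and \emph{exchangeable} if their law is invariant under permutations. It is \emph{binomial} if it is both.

A \emph{configuration} is a partition of the population into groups together with an order within each group. It is fixed before testing starts, and group sizes may differ. As in \cite{CS21}, the labels $\mathrm{D_0}$, D and S stand for the original Dorfman, the modified Dorfman and the Sterrett scheme. By $\CO$, $\CD$ and $\CS$ we denote the expected total numbers of tests, each minimized over all configurations. The \emph{gain} of a population is
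\[
 \gamma=\CD/\CS .
\]
For a class of populations and $p\in(0,1)$, put
\[
 \underline\gamma(p)=\liminf_{n\to\infty}\,\inf\gamma,\qquad
 \overline\gamma(p)=\limsup_{n\to\infty}\,\sup\gamma,
\]
where the infimum and the supremum run over the members of the class with size $n$ and prevalence $p$. For the binomial class, both quantities equal the ratio in \eqref{e:limit}.

\subsection{The schemes}

Consider a group of $N$ objects. Let $B$ be the number of its bad members and $L$ the position of the last of them, with $L=0$ if $B=0$. Put $\psi=\Prob(B>0)$, and let $T$ be the number of tests spent on the group. In all three schemes, a group of size one takes one test.

\smallskip\noindent\emph{Schemes $\mathrm{D_0}$ and {D}}. Under $\mathrm{D_0}$, every member of a positive group is retested. Scheme D, due to Sobel and Groll \cite{SG59}, skips the last retest if all the earlier ones were negative. Hence
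\begin{equation}\label{e:D}
 1+(N-1)\psi\le\Mean T^{(D)}\le\Mean T^{(D_0)}\le1+N\psi .
\end{equation}

\smallskip\noindent\emph{Scheme {S}}. The members of a positive group are retested in order until a bad one is found, and those after it are treated as a new group. The last member of a positive group is declared bad without a test if all the others were good. Apart from the initial test, there is thus one individual test for each position up to $L$ and one new group test after each bad object. If $L=N$, one test of each kind is saved. Therefore
\begin{equation}\label{e:S}
 T^{(S)}=1+L+B-2\cdot\mathbf 1\{L=N\}.
\end{equation}

\subsection{Previous work and our results}

For binomial populations, the optimal size for $\mathrm{D_0}$ is due to Samuels \cite{Sam78}, and the analogue of \eqref{e:limit} for $\mathrm{D_0}$ appears in \cite{MA21}. For independent populations, Hwang \cite{Hwa75} proved that $\mathrm{D_0}$ has an optimal partition that is \emph{ordered}, meaning that its groups are intervals in the order of risks. See \cite{ABB19} for imperfect tests and \cite{LL23} for the optimization of $\mathrm{D_0}$ in exchangeable populations. Bilder, Tebbs and Chen \cite{BTC10} proposed retesting the members of a Sterrett group in decreasing order of risk.

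The work closest to ours is that of Malinovsky \cite{Mal19}, who treated independent populations. He computed the expectation of \eqref{e:S} and showed that ordered partitions need not be optimal for D and S. He then compared the best ordered partitions by simulation and found S uniformly better than D. We know of no earlier sharp bounds on $\gamma$ outside the binomial class.

Our first two results hold for every population size.

\begin{prop}\label{p:indep}
Every independent population satisfies $\CS\le\CD$. The same is true if both schemes are restricted to ordered partitions. If, moreover, $p_1\ge\dots\ge p_n>0$, then, with $U=\sum_i\sqrt{p_i}$ and $V=\sum_iip_i$,
\begin{align}
 &2\sqrt V-2\mu\le\CS\le2\sqrt V+2\mu+1,\label{e:CS}\\
 &2U-2\mu\le\CD\le\CO\le2U+\mu+1+\tfrac12\ln(p_1/p_n).\label{e:CD}
\end{align}
\end{prop}

\begin{prop}\label{p:exch}
Every exchangeable population satisfies
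\[
 \CD\le\CO\le\sqrt2\,\CS+1 .
\]
\end{prop}

In particular, the ratio in \eqref{e:limit} is at most $\sqrt2$ for every $p$. To state the main result, define
\begin{equation}\label{e:kappa}
 \kappa=\min_{\tau>0}\frac{\sqrt{e^\tau-1}}{\tau}=1.2426\ldots
\end{equation}

\begin{prop}\label{p:main}
Fix $K\ge1$. As $p\to0$, the functions $\underline\gamma(p)$ and $\overline\gamma(p)$ equal the following entries multiplied by $1+o(1)$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\upshape
\begin{tabular}{lcc}
\hline
Class of populations & $\underline\gamma(p)$ & $\overline\gamma(p)$\\
\hline
exchangeable & $1/2$ & $\sqrt2$\\
independent, $\max p_i\le K\min p_i$ & $\sqrt2$ & $\sqrt{2+(\ln K)/2}$\\
independent, arbitrary risks & $1$ & $\sqrt{\ln(1/p)}$\\
equal risks, arbitrary dependence & $1/2$ & $(\kappa/\sqrt2)\sqrt{\ln(1/p)}$\\
all populations & $1/2$ & $\kappa\sqrt{\ln(1/p)}$\\
\hline
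\end{tabular}
\end{center}
The table is unchanged if $\mathrm D$ is replaced by $\mathrm{D_0}$.
\end{prop}

In Proposition \ref{p:main}, the size grows before the prevalence falls. If the prevalence may depend on the size, a different rate appears.

\begin{prop}\label{p:finite}
The supremum of $\gamma$ over all populations of $n$ objects is
\[
 (1+o(1))\frac{\ln n}{\ln\ln n}\quad\text{as } n\to\infty .
\]
The same holds for the supremum over independent populations, and with $\mathrm{D_0}$ in place of $\mathrm D$.
\end{prop}

\section{Concluding remarks}\label{s:conclusions}

Proposition \ref{p:indep} shows what becomes of the square root rule of \cite{CS21} for independent objects with unequal risks. Let $R$ and $R'$ be the risks of two objects drawn uniformly with replacement. In a large population with small risks, the leading terms of the costs per object are
\[
 2\Mean\sqrt R\quad\text{for D},\qquad \sqrt{2\Mean\min(R,R')}\quad\text{for S}.
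\]
The first is the familiar $2\sqrt p$, applied to each risk level separately. The second is attained by dealing the objects cyclically, in decreasing order of risk, into groups of size about $\sqrt{2/\Mean\min(R,R')}$. Thus the rule $\sqrt{2/p}$ survives once $p$ is multiplied by one minus the Gini index of the risks. For example, for the Beta$(1,(1-p)/p)$ law used in the simulations of \cite{Mal19}, the ratio of the two leading terms tends to $\sqrt\pi\approx1.77$ as $p\to0$.

The two schemes thus call for opposite designs: D separates the risk levels, while S mixes them. Restricting S to ordered partitions can be expensive. Consider many independent copies of a fixed independent population with least risk $r_0>0$. An ordered partition has a bounded number of groups with unequal risks, and such a group of size $N$ costs at least $\Mean L\ge N-1/r_0$. By \eqref{e:CS}, a group with common risk $r$ costs at least $N(\sqrt{2r}-2r)$. The total is therefore at least $\sqrt2\,U-2\mu-O(1)$ as the number of copies grows. For the population in Step 5 of the proof of Proposition \ref{p:main}, this exceeds $\CS$ by a factor of at least $(1-o(1))\sqrt{\ln(1/p)/2}$.

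Finally, the table gives leading terms only, and its unbounded entries grow slowly. Its upper bounds can be read as a guarantee for the simpler scheme: in a large population with any known joint law, giving up Sterrett's sequential retesting costs a factor of at most $(\kappa+o(1))\sqrt{\ln(1/p)}$. We have not considered test errors or an unknown law.

\appendix
\section{Proofs}\label{a:proofs}

We first record a few estimates. Since $B\le L$, formula \eqref{e:S} gives
\begin{equation}\label{e:Sbounds}
 \max(1,L)\le T^{(S)}\le1+L+B\le1+\sum_{\text{bad positions }j}(j+1),
 \qquad \CS\ge\mu .
\end{equation}
For a set $G$ of objects, let $\psi(G)$ be the probability that it contains a bad one. Suppose that a group of size $N$ consists of mutually independent parts $G_1,G_2,\dots$, and put $\nu=\sum_l\psi(G_l)$. Then $\nu\ge\psi\ge1-e^{-\nu}\ge\nu/(1+\nu)$. By \eqref{e:D}, the inequality of means and the Cauchy--Schwarz inequality,
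\begin{multline}\label{e:Dlower}
 \Mean T^{(D)}\ge(1+\nu)+\frac{N\nu}{1+\nu}-2\nu\ge2\sqrt{N\nu}-2\nu\\
 \ge2\sum_l\sqrt{|G_l|\,\psi(G_l)}-2\nu .
\end{multline}
Here $\nu$ is at most the total risk of the group.

\medskip\emph{Proof of Proposition \ref{p:indep}}. We treat the three assertions in turn.

\smallskip\emph{Step 1: S is never worse.} Take an optimal configuration for D. Each of its groups satisfies $\Mean T^{(D)}\le N$, since otherwise it could be split into singletons. This also holds for the best ordered partition. We show that S does at least as well on the same groups.

Keep the last member of a group in place and sort the others by decreasing risk. This does not change $\Mean T^{(D)}$. Let $y$ be the probability that the last member is good, and let $x_1\ge\dots\ge x_{N-1}$ be the corresponding probabilities for the others. Applied to the final $b+1$ members, scheme D has expected cost $b+2-f(b)$, where
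\[
 f(b)=x_1\cdots x_b\,(1+by).
\]
We have $f(0)=1$ and $f(N-1)\ge1$, so all $x_i$ are positive. The sequence $\ln f(b)$ is concave, and therefore $f(b)\ge1$ for all $0\le b\le N-1$. In other words, D is no worse than individual testing on every final segment.

By induction on the length, S is no worse than D on every final segment. Indeed, the two schemes coincide until the first bad object is found. After that, D tests the remaining objects individually, while S starts afresh on them. Their law is unchanged by independence. So the expected remaining cost of S is at most that of a fresh run of D, which is at most the number of remaining objects.

\smallskip\emph{Step 2: the bounds \eqref{e:CS}.} Deal the objects cyclically into $m=\lceil\sqrt V\rceil$ groups, discarding empty ones. This is the classical rule for minimizing total completion time on parallel machines \cite{CMM67}. Object $i$ gets position $\lceil i/m\rceil\le i/m+1$. By \eqref{e:Sbounds}, the expected cost is at most $m+V/m+2\mu$, which gives the upper bound.

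Conversely, take any configuration. Let group $g$ have risks $r_1,\dots,r_N$ in testing order, with sum $\nu_g$, and put $w_g=1+\nu_g$. Then $\Prob(L\ge j)\ge(r_j+\dots+r_N)/w_g$, and so
\[
 \Mean T^{(S)}\ge\Prob(L=0)+\Mean L\ge w_g-2\nu_g+\sum_j\frac j{w_g}\,r_j .
\]
Call $j/w_g$ the coefficient of the $j$th member of group $g$, and put $w=\sum_gw_g$. At most $xw$ objects have a coefficient not exceeding $x$. Hence the $i$th smallest coefficient is at least $i/w$. By the rearrangement inequality, the total cost is at least $w+V/w-2\mu\ge2\sqrt V-2\mu$.

\smallskip\emph{Step 3: the bounds \eqref{e:CD}.} The lower bound follows from \eqref{e:Dlower} with single objects as parts. For the upper bound, form groups in decreasing order of risk. If the largest remaining risk is $r$, take the next $\lceil r^{-1/2}\rceil$ objects, or all remaining objects if there are fewer. Let $\nu$ and $u$ be the sums of $p_i$ and of $\sqrt{p_i}$ over this group. By \eqref{e:D}, its cost is at most
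\[
 1+(r^{-1/2}+1)\nu\le1+u+\nu .
\]
If the group is not the last and its least risk is $r'$, then $u\ge\sqrt{r'/r}\ge1-\frac12\ln(r/r')$. Its cost is then at most $2u+\nu+\frac12\ln(r/r')$. Summation over the groups completes the proof. \qed

\medskip\emph{Proof of Proposition \ref{p:exch}}. For $0\le i<n$, let $d_i$ be the probability that $i$ given objects are good and one further given object is bad. Then $d_i-d_{i+1}$ is the probability that $i$ given objects are good and two further ones are bad. Hence $(d_i)$ is nonincreasing and convex.

A set of $j$ objects is positive with probability $\psi_j=d_0+\dots+d_{j-1}$. In a group of size $N$, we have $\Mean L=\psi_1+\dots+\psi_N$, so \eqref{e:S} gives
\[
 \frac{\Mean T^{(S)}}N=\frac1N+\sigma_N,\qquad
 \sigma_N=\Big(1-\frac2N\Big)d_0+\sum_{i=0}^{N-1}\Big(1-\frac iN\Big)d_i .
\]
Let $N\le n$ minimize $1/N+\sigma_N$. Then $\CS\ge n(1/N+\sigma_N)$. If $N=1$, individual testing proves the claim. Otherwise put $M=\lceil N/\sqrt2\rceil\le N$. Groups of size $M$, with at most one smaller group, give $\CO\le n(1/M+\psi_M)+1$. It remains to prove that
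\begin{equation}\label{e:exch}
 \psi_M\le\sqrt2\,\sigma_N .
\end{equation}

Suppose first that $2\le N\le6$. The sequence $d_0,\dots,d_{N-1}$ is a nonnegative combination of the sequences $\mathbf 1\{i<r\}$ with $1\le r\le N$. For such a sequence, \eqref{e:exch} reads
\[
 \min(r,M)\le\sqrt2\,s(r),\qquad s(r)=1-\frac2N+r-\frac{r(r-1)}{2N}.
\]
The function $s$ is concave and increasing on $[0,N]$, and $s(0)\ge0$. So it suffices to check $r=M$. For $N=2,\dots,6$, the ratio $M/s(M)$ equals $\frac43,\frac97,\frac{12}{11},\frac{20}{17},\frac54$, and all these are below $\sqrt2$.

Now let $N\ge7$. Let $d(x)$ be the piecewise linear function on $[0,1]$ with $d(i/N)=d_i$ for $i<N$ and $d(1)=d_{N-1}$. It is nonincreasing and convex. Comparison of sums with integrals gives
\[
 \psi_M\le d_0+N\int_0^{1/\sqrt2}d(x)\,\mathrm dx,\qquad
 \sigma_N\ge\frac57d_0+N\int_0^1(1-x)d(x)\,\mathrm dx .
\]
Put $\Phi(x)=\sqrt2(x-x^2/2)-\min(x,1/\sqrt2)$. Since $5\sqrt2>7$ and $\Phi(0)=\Phi(1)=0$,
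\[
 \sqrt2\,\sigma_N-\psi_M\ge N\int_0^1\Phi'(x)d(x)\,\mathrm dx
 =N\int_0^1\Phi(x)\,(-d'(x))\,\mathrm dx .
\]
The function $\Phi$ is nonnegative to the left of $x_0=2-\sqrt2$ and nonpositive to the right. The function $-d'$ is nonnegative and nonincreasing. The last integral is therefore at least
\[
 -d'(x_0)\int_0^1\Phi(x)\,\mathrm dx=-d'(x_0)\Big(\frac14-\frac{\sqrt2}6\Big)\ge0 .
\]
This proves \eqref{e:exch}. \qed

\medskip\emph{Proof of Proposition \ref{p:main}}. Write $\Lambda=\ln(1/p)$. All upper bounds below are proved for $\CO$ and all lower bounds for $\CD\le\CO$, so both Dorfman schemes are covered.

\smallskip\emph{Step 1: bounded spread of risks.} Consider the second row. With $R,R'$ as in Section \ref{s:conclusions}, we have $U=n\Mean\sqrt R$ and $2V=n^2\Mean\min(R,R')+np$. Proposition \ref{p:indep} gives
\[
 \frac{\CD}n=2\Mean\sqrt R+O\Big(p+\frac1n\Big),\qquad
 \frac{\CS}n=\sqrt{2\Mean\min(R,R')}+O\Big(p+\frac1n\Big),
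\]
with constants depending only on $K$. The first formula also holds for $\CO$. Both main terms are at least $\sqrt{p/K}$, so the errors are uniformly negligible as $n\to\infty$ and then $p\to0$. The square of the ratio of the main terms is
\[
 Q=\frac{2(\Mean\sqrt R)^2}{\Mean\min(R,R')}=\frac{2\Mean\sqrt{RR'}}{\Mean\min(R,R')}.
\]
Clearly $Q\ge2$, with equality for constant $R$. As $Q$ is scale invariant, we may assume $1\le R\le K$. Put $F(x)=\Prob(R>x)$. By the Cauchy--Schwarz inequality,
\[
 (\Mean\sqrt R)^2=\Big(1+\int_1^K\frac{F(x)}{2\sqrt x}\,\mathrm dx\Big)^2
 \le\Big(1+\frac{\ln K}4\Big)\Big(1+\int_1^KF(x)^2\,\mathrm dx\Big).
\]
The last factor is $\Mean\min(R,R')$, so $Q\le2+(\ln K)/2$. Equality holds if $F(x)=1/(2\sqrt x)$ on $[1,K)$. The quantiles of this law at the levels $i/(n+1)$, rescaled to have mean $p$, approach equality as $n\to\infty$. This proves the second row.

\smallskip\emph{Step 2: the other constant entries.} For exchangeable populations, Proposition \ref{p:exch} and $\CS\ge np$ give $\overline\gamma(p)\le\sqrt2$. Binomial populations approach this value, by \eqref{e:limit} or by Step 1 with $K=1$.

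For independent populations, $\gamma\ge1$ by Proposition \ref{p:indep}. If all risks but at most one are $0$ or $1$, then $\CO\le np+2$ and $\CS\ge np$. Hence $\underline\gamma(p)=1$.

In any population, a positive group takes at least $N$ tests under D and at most $2N-1$ under S, so $\gamma\ge1/2$. Suppose that all objects are bad with probability $p\le1/2$ and all are good otherwise. Then $\CO\le1+np$, while each group costs $1+p(2N-2)\ge2pN$ under S. This population is exchangeable, which gives all three entries $1/2$.

\smallskip\emph{Step 3: turning a Sterrett configuration into a Dorfman one.} Fix $\tau>0$ and $\eta\in(0,1)$. In Steps 3 and 4, implied constants depend only on $\tau$ and $\eta$, and $p$ is small.

Take an optimal configuration for S, with $m$ groups. Renumber the positions in each group from $0$. Put $Y_g=\max(L_g-1,0)$, which is the new position of the last bad member of group $g$ if there is one. By \eqref{e:Sbounds},
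\begin{equation}\label{e:ml}
 \CS\ge m+\ell,\qquad\text{where }\ell=\sum_g\Mean Y_g .
\end{equation}
Let $A\in[1/\eta,1/p]$ and $u\in[0,1]$, and put $x_j=Ae^{\tau(j+u)}$ for $j\ge0$. The \emph{head} of a group consists of its positions up to $x_0$, and has at most $Ae^\tau+1$ members. Its $j$th \emph{block} consists of its positions in $(x_j,x_{j+1}]$, and has at most $cx_j$ members, where $c=e^\tau-1+\eta$. Let $\psi_{gj}$ be the probability that the $j$th block of group $g$ is positive.

For each $j$, merge the nonempty $j$th blocks $r$ at a time, with at most one incomplete union. Apply $\mathrm{D_0}$ to these unions. At most
\[
 J=1+\tau^{-1}\ln\frac1{pA}
\]
indices $j$ satisfy $x_j<1/p$, and each gives at most $m/r+1$ unions. There are at most $n/x_j$ nonempty $j$th blocks, so all other indices together give $O(np)=O(\CS)$ unions. By the union bound, the expected number of retests is at most $rc\sum_{g,j}x_j\psi_{gj}$.

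Suppose that the objects outside the blocks can be classified by $\mathrm{D_0}$ at expected cost $O(\CS)$, and that
\begin{equation}\label{e:beta}
 \sum_{g,j}x_j\psi_{gj}\le\beta\ell
\end{equation}
for some $\beta=\beta(\tau,\eta)$. Choose $r=\lceil\sqrt{J/(c\beta)}\rceil$. Then \eqref{e:ml} yields
\begin{equation}\label{e:convert}
 \CO\le\frac{Jm}r+rc\beta\ell+J+O(\CS)\le\big(\sqrt{c\beta J}+O(1)\big)\CS+J .
\end{equation}
The last term is negligible as $n\to\infty$, because $\CS\ge np$.

\smallskip\emph{Step 4: the three unbounded upper bounds.} We average over the shift $u$, a device known from linear search \cite{BN70} and the minimum latency problem \cite{GK98}. In every population, $\psi_{gj}\le\Prob(Y_g>x_j)$, and
\[
 \int_0^1\sum_{j\ge0}x_j\Prob(Y_g>x_j)\,\mathrm du
 =\frac1\tau\int_A^\infty\Prob(Y_g>x)\,\mathrm dx\le\frac{\Mean Y_g}\tau .
\]
Summing over $g$, we see that \eqref{e:beta} holds with $\beta=1/\tau$ for some $u$.

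For arbitrary populations, take $A=1/\eta$ and test the heads individually, at cost $O(m)$. By \eqref{e:convert},
\[
 \limsup_{p\to0}\frac{\overline\gamma(p)}{\sqrt\Lambda}\le\frac{\sqrt{e^\tau-1+\eta}}\tau .
\]
Letting $\eta\to0$ and minimizing over $\tau$ gives $\kappa$.

For equal risks, take $A=p^{-1/2}$. The heads contain $O(mA)$ objects in total. In groups of size $\lceil A\rceil$, these cost $O(m+mA^2p)=O(m)$ by \eqref{e:D}. Now $J=1+\Lambda/(2\tau)$, and the same argument gives $\kappa/\sqrt2$.

For independent populations, take $A=1/\eta$ and $u=0$, and test the heads individually. Also remove from the blocks, and test individually, every object whose position $i\ge1$ satisfies $\Prob(Y_g\ge i)>\eta$. There are at most $\ell/\eta$ such objects, and the estimates of Step 3 remain valid for the reduced blocks. An object of risk $\rho$ that remains at position $i$ satisfies
\[
 \Prob(Y_g=i)=\rho\Prob(Y_g\le i)\ge(1-\eta)\rho .
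\]
If it lies in block $j$, then $x_j<i$. Bounding $\psi_{gj}$ by the total risk of the block, we get \eqref{e:beta} with $\beta=1/(1-\eta)$. Thus
\[
 \limsup_{p\to0}\frac{\overline\gamma(p)}{\sqrt\Lambda}\le\sqrt{\frac{e^\tau-1+\eta}{\tau(1-\eta)}} .
\]
Letting $\eta\to0$ and then $\tau\to0$ gives $1$.

\smallskip\emph{Step 5: an extremal independent population.} Define $h$ by $h+1=\lfloor1/(p\Lambda)\rfloor$, and put $\delta=p(h+1)\sim1/\Lambda$. Take $h$ independent objects with risks
\begin{equation}\label{e:zipf}
 p_i=\frac\delta{i(i+1)},\qquad i=1,\dots,h .
\end{equation}
Their mean risk is exactly $p$. Let the population consist of $k$ independent copies of this set. Using each copy as a group, we get from \eqref{e:Sbounds} that
\[
 \CS/k\le1+\delta\sum_{i\le h}\frac1i=2+o(1).
\]
On the other hand, \eqref{e:CD} gives
\[
 \CD/k\ge2\sqrt\delta\sum_{i\le h}\frac1{i+1}-2\delta=(2+o(1))\sqrt\Lambda .
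\]
Both estimates hold for all $k$. Hence $\overline\gamma(p)\ge(1-o(1))\sqrt\Lambda$.

\smallskip\emph{Step 6: extremal dependent populations.} Now let $h=\lfloor1/(p\Lambda^2)\rfloor$. A \emph{cluster} has $h$ objects, labelled $x=a,\dots,a+h-1$. Put $W=\sum_x1/x$. Let $Z$ take the values $0,a,\dots,a+h-1$, with
\[
 \Prob(Z\ge x)=\frac1{Wx}\quad\text{for every label }x .
\]
Given $Z$, the objects with $x\le Z$ are bad independently with probabilities $\theta_x$, and the others are good. One may think of $Z$ as the reach of an outbreak. The risk of object $x$ is $\theta_x/(Wx)$. We use two choices of parameters:
\begin{align*}
 &\text{(i)}\ \ a=\lceil\Lambda^3\rceil,\quad\theta_x=hp,\quad\text{for which }W\sim\Lambda;\\
 &\text{(ii)}\ \ a=\lceil p^{-1/2}\rceil,\quad\theta_x=pWx,\quad\text{for which }W\sim\Lambda/2 .
\end{align*}
In both cases $\max_x\theta_x\to0$, so the law is well defined for small $p$. The prevalence is exactly $p$, and in case (ii) every risk equals $p$. Moreover, $\lambda=\min_xx\theta_x\to\infty$, since $\lambda\sim\Lambda$ in case (i) and $\lambda\ge W$ in case (ii).

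Let the population consist of $k$ independent clusters. For S, use each cluster as a group, in increasing order of labels. Then $\Mean L\le\sum_x\Prob(Z\ge x)=1$, and so
\begin{equation}\label{e:clusterS}
 \CS/k\le2+hp=2+o(1).
\end{equation}

A Dorfman group may combine arbitrary subsets of different clusters. We therefore need a bound for every nonempty subset $G$ of a cluster. Put
\[
 w=w(G)=\sum_{x\in G}\frac1x,\qquad\varepsilon=\lambda^{-1/2},\qquad v=(1-\varepsilon)w .
\]
Let $z$ be the least label in $G$ such that $\sum_{x\in G,\,x\le z}1/x\ge\varepsilon w$. Considering the event $Z\ge z$ and using $\theta_x\ge\lambda/x$, we get
\[
 \psi(G)\ge\frac{1-e^{-\lambda\varepsilon w}}{Wz}\ge\frac1{Wz\,(1+\varepsilon/w)} .
\]
By the minimality of $z$,
\[
 v\le\sum_{x\in G,\,x\ge z}\frac1x\le\ln\Big(1+\frac{|G|}{z-1}\Big),
 \qquad\text{so}\qquad|G|\ge(z-1)(e^v-1).
\]
Also, \eqref{e:kappa} and $v\le e^v-1$ give
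\[
 v^2(1+\varepsilon/w)\le v^2+\varepsilon v\le(\kappa^{-2}+\varepsilon)(e^v-1).
\]
Together, these three estimates yield
\[
 |G|\,\psi(G)\ge\frac{(1-1/a)(1-\varepsilon)^2}{\kappa^{-2}+\varepsilon}\cdot\frac{w(G)^2}W
 =(\kappa^2-o(1))\frac{w(G)^2}W ,
\]
where the $o(1)$ term does not depend on $G$.

Take any configuration for D. Apply \eqref{e:Dlower} to each group, with its intersections with the clusters as parts. The weights $w(G)$ of all these parts add up to $kW$. Hence
\[
 \CD/k\ge(2\kappa-o(1))\sqrt W-2hp .
\]
By \eqref{e:clusterS}, $\gamma\ge(\kappa-o(1))\sqrt W$ for all $k$. Cases (i) and (ii) match the upper bounds of Step 4 for the fifth and the fourth row, respectively. \qed

\medskip\emph{Proof of Proposition \ref{p:finite}}. Take an optimal configuration for S in an arbitrary population, with positions again numbered from $1$. Put $\rho=\ln n/(\ln\ln n)^2$. Cut each group into the blocks of positions $[\rho^j,\rho^{j+1})$, $j\ge0$, and apply $\mathrm{D_0}$ to the blocks. A group gives at most $1+\ln n/\ln\rho$ blocks, and only its positions below $\rho L$ can be retested. Since $T^{(S)}\ge\max(1,L)$,
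\[
 \CO\le\Big(1+\frac{\ln n}{\ln\rho}+\rho\Big)\CS=(1+o(1))\frac{\ln n}{\ln\ln n}\,\CS .
\]

For the lower bound, take independent objects with the risks \eqref{e:zipf}, where now $h=n$ and $\delta=1/(\ln n\,\ln\ln n)$. A single group gives $\CS\le1+\delta(1+\ln n)=1+o(1)$.

Consider a configuration for D with group sizes $N_1\le\dots\le N_m$ and total risks $\nu_1,\dots,\nu_m\le1$. By \eqref{e:D}, group $j$ costs at least $N_j\psi\ge N_j\nu_j/2$. For given sizes, $\sum_jN_j\nu_j$ is least when the groups are filled in decreasing order of risk. Put $y_0=1$ and $y_j=1+N_1+\dots+N_j$. The expected cost is then at least
\[
 \frac\delta2\sum_{j=1}^m(y_j-y_{j-1})\Big(\frac1{y_{j-1}}-\frac1{y_j}\Big)
 \ge\frac\delta2\sum_{j=1}^m\Big(\frac{y_j}{y_{j-1}}-2\Big)
 \ge\frac{\delta m}2\big(n^{1/m}-2\big),
\]
by the inequality of means. The last expression decreases in $m$ for $m\le\ln n$.

Fix $\eta\in(0,1)$ and put $m_0=(1-\eta)\ln n/\ln\ln n$. Since $\delta n^{1/m_0}\to\infty$, for large $n$ every configuration with $m\le m_0$ costs at least $m_0$. Every configuration with $m>m_0$ spends more than $m_0$ on its initial tests alone. Thus $\CD\ge m_0$ for large $n$. As $\eta$ is arbitrary, the proof is complete. \qed

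\end{document}
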